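# Optimal quantum algorithms for anomaly detection based on density estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Anomaly detection based on density estimation (ADDE) fits a Gaussian to each of the $d$ features of $M$ training points and scores a new point by its log-density. Guo et al. [arXiv:2109.13820] estimate this score to error $\varepsilon$ with $O(d^3/\varepsilon^3)$ quantum queries, assuming that the entries, the inverse variances and the standardized test point are bounded by constants. In this paper, we remove these assumptions and determine the query complexity up to a constant factor. For $\varepsilon\le1$ it is
$$\Theta\big(\min\{KW/\varepsilon,\ \sqrt{MdW/\varepsilon},\ Md\}\big),$$
where $K^2$ bounds the kurtosis of the features and $W$ is $d$ plus the squared standardized distance of the new point from the mean. The algorithm need not know $W$, and $K=\sqrt M$ is always valid. In the setting of Guo et al. the complexity is $\Theta(\min\{d/\varepsilon,Md\})$. For large $M$, the algorithm is optimal on each individual nondegenerate input, and the quantum speedup is exactly quadratic. We also settle the query complexity of anomaly detection based on kernel principal component analysis (ADKPCA) with the linear kernel.

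## I. Introduction

Anomaly detection asks whether a new observation is consistent with a set of normal ones. It is used to screen transactions, network traffic and medical records [1]. The ADDE algorithm [2] answers the question with a fitted density, and the ADKPCA algorithm [3] with a proximity measure built from the covariance matrix. Exact evaluation of either score reads the whole training set.

Both scores are built from averages, which quantum computers estimate quadratically faster than classical sampling [4, 5]. However, the ADDE score is a sum of $d$ nonlinear functions of averages. Nesting one estimator inside another multiplies their costs, and a feature with small variance magnifies every error.

Several quantum algorithms have been proposed. Liu and Rebentrost [6] treated ADKPCA, and Liang et al. [7] treated ADDE, for data supplied as quantum states. Guo et al. [8] identified errors in Ref. [7] and turned to oracle access to the data matrix. Their algorithms use $O(d^3/\varepsilon^3)$ queries for ADDE and $O(d^6/\varepsilon^3)$ for ADKPCA. Yu et al. [9] later estimated the Gaussian parameters entry by entry with shallow circuits, at a cost inverse quadratic in the precision.

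The best previous ADDE bound known to us follows from general results on nested expectations, due to Blanchet et al. [10] and extended in Ref. [11]. Under the assumptions of Ref. [8], they give $\tilde O(d/\varepsilon)$ queries. This bound hides logarithms and a Lipschitz constant that grows as the squared ratio of the largest entry to the smallest standard deviation. Product estimators for partition functions and volumes [12, 13] are also related, since the normalizing factor of the density is a power of a product of expectations. They are not aimed at the full score or its dependence on $M$.

In this paper, we give an ADDE algorithm that needs no bound on the scale of the data, and we prove that it is optimal in all five parameters $M,d,K,W,\varepsilon$, with no logarithmic gap. The results are compared in Table I. For example, when $W=O(d)$, an arbitrary training set can be handled with $O(d\sqrt{M/\varepsilon})$ queries.

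**Table I.** Query complexity of ADDE for $\varepsilon\le1/41$.

| Algorithm | Assumptions | Queries |
|---|---|---|
| Guo et al. [8] | bounded entries, inverse variances and standardized test point | $O(d^3/\varepsilon^3)$ |
| Via Blanchet et al. [10] | same | $\tilde O(d/\varepsilon)$ |
| This paper | same | $\Theta(\min\{d/\varepsilon,Md\})$ |
| This paper | kurtosis at most $K^2$ | $\Theta(\min\{KW/\varepsilon,\sqrt{MdW/\varepsilon},Md\})$ |
| This paper | none | $\Theta(\min\{\sqrt{MdW/\varepsilon},Md\})$ |

The algorithm builds on several earlier ideas. Its basic tool is the mean estimator of Kothari and O'Donnell [5]. Reading the largest entries exactly is the device that van Apeldoorn, Gribling and Nieuwboer [14] use for a single sum. Our Lemma 3 is a real-valued analogue of the robust input recovery of Buhrman et al. [15]. Unbiased quantum estimators appear in Refs. [12, 16, 17], and we claim no novelty for the version proved here. Random sampling of a power series is a classical technique [18], and grouping samples by cost follows quantum multilevel Monte Carlo [10, 19].

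The paper is organized as follows. Section II recalls the two scores. Section III gives the ADDE algorithm, its complexity and the lower bounds. Section IV treats ADKPCA, and Sec. V concludes. Three subroutines are analyzed in Appendices A–C.

## II. Review of ADDE and ADKPCA algorithms

The training points $\boldsymbol x^1,\dots,\boldsymbol x^M\in\mathbb R^d$ are the rows of a matrix $X$, with $M\ge4$. The new point is $\boldsymbol x^0$. We write $\mathbb E_i$ for the average over $i=1,\dots,M$.

### A. ADDE algorithm

Let $\mu_j=\mathbb E_i\,x_j^i$ and $\sigma_j^2=\mathbb E_i(x_j^i-\mu_j)^2$. The model requires $\sigma_j>0$. With $z_j=(x_j^0-\mu_j)/\sigma_j$, the score is
$$\ln P(\boldsymbol x^0)=-\frac d2\ln2\pi-\sum_{j=1}^d\Big(\ln\sigma_j+\frac{z_j^2}{2}\Big).\tag{1}$$
The point is flagged if its score is below a threshold. We define
$$\kappa_j=\frac{\mathbb E_i(x_j^i-\mu_j)^4}{\sigma_j^4},\qquad W=d+\sum_{j=1}^dz_j^2 .$$
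The kurtosis $\kappa_j$ and the quantity $W$ are invariant under shifting and rescaling of the features.

Throughout, $K$ is a known number with $2\le K\le\sqrt M$ and $\kappa_j\le K^2$ for all $j$. Since $\kappa_j\le M$ always, the choice $K=\sqrt M$ assumes nothing.

Reference [8] assumes that $D=\max_{i,j}|x_j^i-\mu_j|$, a bound $T\ge\max_j|z_j|$ and $1/\min_j\sigma_j$ are all $O(1)$. As $\kappa_j\le D^2/\sigma_j^2$ and $W\le d(1+T^2)$, this is a special case of $K=O(1)$, $W=O(d)$.

### B. ADKPCA algorithm

For the linear kernel, the proximity measure of Ref. [8] is
$$f(\boldsymbol x^0)=|\boldsymbol x^0-\boldsymbol\mu|^2-(\boldsymbol x^0-\boldsymbol\mu)^T\Sigma(\boldsymbol x^0-\boldsymbol\mu),\qquad \Sigma=\frac1{M-1}\sum_{i=1}^M(\boldsymbol x^i-\boldsymbol\mu)(\boldsymbol x^i-\boldsymbol\mu)^T .\tag{2}$$

## III. An optimal quantum ADDE algorithm

As in Ref. [8], the input is accessed through
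$$O_X:|i\rangle|j\rangle|0\rangle\mapsto|i\rangle|j\rangle|x_j^i\rangle,\qquad O_x:|j\rangle|0\rangle\mapsto|j\rangle|x_j^0\rangle .$$
A query is one call to either oracle or its inverse, possibly controlled. Our bounds count queries, and arithmetic on registers is treated as exact. An *$\varepsilon$-estimate* has additive error at most $\varepsilon$. Put
$$\Lambda=d+\frac W\varepsilon,\qquad \Psi=\min\{K\Lambda,\ \sqrt{Md\Lambda},\ Md\}.\tag{3}$$
For $\varepsilon\le1$ we have $\Lambda=\Theta(W/\varepsilon)$.

**Theorem 1.** There is a quantum algorithm that is given $M,d,K$ and $\varepsilon>0$, but not $W$, with the following property. On every input with $\max_j\kappa_j\le K^2$, with probability at least $2/3$, it returns an $\varepsilon$-estimate of $\ln P(\boldsymbol x^0)$ after $O(\Psi)$ queries.

### A. Algorithm

We use five subroutines. The first two are known, and the others are proved in the appendices.

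**Lemma 1** (Ref. [5], Theorem 1.1). Let a circuit with $t$ queries output a real random variable $Y$ with finitely many values. For $n\ge1$ and $0<\delta\le1/3$, one can estimate $\mathbb EY$ to error $\sqrt{\operatorname{Var}Y}/n$ with probability at least $1-\delta$, using $O(nt\log(1/\delta))$ queries. The circuit is used as a black box, and no bound on the variance is needed.

**Lemma 2** (see Ref. [14], Lemma 3.2). If at most $k$ of $N$ items are marked, where $k\ge1$ is known, then all marked items can be found with certainty using $O(\sqrt{Nk})$ queries.

**Lemma 3.** Let $\theta_1,\dots,\theta_d$ be real numbers. Suppose that, for each $\xi\in(0,1]$, a circuit with $O(t/\xi)$ queries maps $|j\rangle$ to a $\xi$-estimate of $\theta_j$ with probability at least $2/3$. Then, for $\eta\in(0,1]$, one can obtain $\eta$-estimates of all the $\theta_j$ simultaneously with probability at least $0.99$, using $O(dt/\eta)$ queries.

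**Lemma 4.** Let $y_1,\dots,y_M\ge0$ be computable with $O(1)$ queries each. Suppose $\mathbb E_iy_i\le2$ and $\mathbb E_iy_i^2\le2K_*^2$, where $K_*\ge1$ is known. There is a procedure that runs for a random number $\tau$ of rounds, each with $O(K_*)$ queries, and whose output $\hat y$ is independent of $\tau$ and satisfies
$$\mathbb E\hat y=\mathbb E_iy_i,\qquad \operatorname{Var}\hat y\le\tfrac1{256},\qquad\mathbb E\tau^6=O(1).$$

**Lemma 5.** Let a procedure run for a random number $\tau\ge1$ of rounds, each with at most $t$ queries, and output $Y$ with $\mathbb E[\tau^6Y^2]\le V^2$. Suppose that only finitely many outputs are possible within any fixed number of rounds. For $n\ge1$, one can estimate $\mathbb EY$ to error $16V/n$ with probability at least $0.99$, using $O(nt)$ queries.

The algorithm has three steps. Step 1 standardizes all features to constant accuracy. Step 2 reads the largest standardized entries when this is worthwhile. Step 3 writes the remaining part of the score as the exact mean of one random variable. Since this variable has no bias, the estimates inside it need only constant accuracy, and $\varepsilon$ is paid for once.

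***Step 1.*** *Standardize the features.*

(1.1) For independent uniform $i,i'$, the variable $(x_j^i-x_j^{i'})^2/2$ has mean $\sigma_j^2$ and variance $(\kappa_j+1)\sigma_j^4/2\le K^2\sigma_j^4$. Lemma 1 with $n=2K/\xi$ estimates $\sigma_j^2$ to relative error $\xi/2$, and hence gives a $\xi$-estimate of $\ln\sigma_j$. The index $j$ may be held in a control register. Apply Lemma 3 with $t=K$ and $\eta=1/32$ to obtain numbers $b_j>0$.

(1.2) If (1.1) succeeded, then $x_j^i/b_j$ has standard deviation at most $2$. Apply Lemmas 1 and 3 to $\theta_j=\mu_j/b_j$, with $t=1$ and $\eta=1/32$, and multiply the results by $b_j$ to obtain numbers $a_j$. With probability at least $0.98$,
$$|\ln(b_j/\sigma_j)|\le\tfrac1{32},\qquad|a_j-\mu_j|\le\tfrac{b_j}{32}\qquad\text{for all }j.\tag{4}$$
We assume Eq. (4) from now on.

(1.3) Read $\boldsymbol x^0$ and compute $w_j=(x_j^0-a_j)/b_j$, $\ \hat W=\sum_j(1+w_j^2)$ and $\hat\Lambda=d+\hat W/\varepsilon$.

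For the analysis, define
$$u_{ij}=\frac{x_j^i-a_j}{b_j},\qquad\alpha_j=\mathbb E_iu_{ij},\qquad\beta_j=\mathbb E_iu_{ij}^2-1 .$$
Then $\sigma_j^2/b_j^2=1+\beta_j-\alpha_j^2$ and $w_j=z_j\sigma_j/b_j+\alpha_j$. Equation (4) and the triangle inequality in $L^4$ give
$$|\alpha_j|\le\tfrac1{32},\qquad|\beta_j|\le\tfrac18,\qquad\mathbb E_iu_{ij}^4\le\big(e^{1/32}\sqrt K+\tfrac1{32}\big)^4\le2K^2,\qquad \tfrac W3\le\hat W\le3W.\tag{5}$$
The contribution of feature $j$ to Eq. (1) is exactly
$$\ln\sigma_j+\frac{z_j^2}2=\ln b_j+F_{w_j}(\alpha_j,\beta_j),\qquad F_w(\alpha,\beta)=\frac12\ln(1+\beta-\alpha^2)+\frac{(w-\alpha)^2}{2(1+\beta-\alpha^2)}.\tag{6}$$

***Step 2.*** *Remove the large entries.*

(2.1) Let $K'=\sqrt{Md/\hat\Lambda}$. If $K'\le1$, read all of $X$, output the exact score and stop. Otherwise put $K_*=\min\{K,K'\}$.

(2.2) If $K'\ge K$, let $H$ be empty. If $K'<K$, let $H=\{(i,j):|u_{ij}|>K'\}$. Since $\mathbb E_iu_{ij}^2\le2$, we have $|H|\le2Md/K'^2=2\hat\Lambda$. Find $H$ by Lemma 2 and read its entries.

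(2.3) Put $v_{ij}=0$ on $H$ and $v_{ij}=u_{ij}$ elsewhere. Each $v_{ij}$ is computable with $O(1)$ queries, and in both cases
$$\mathbb E_iv_{ij}^2\le2,\qquad\mathbb E_iv_{ij}^4\le2K_*^2 .$$
The differences $\alpha_j-\mathbb E_iv_{ij}$ and $\beta_j-\mathbb E_iv_{ij}^2$ are now known exactly.

Lemma 4 applies to $v_{ij}^2$ and to the positive and negative parts of $v_{ij}$. Adding the known differences gives unbiased estimators $\hat\alpha_j$ and $\hat\beta_j$, with variances at most $1/128$ and $1/256$. By Eq. (5),
$$\mathbb E\hat\alpha_j=\alpha_j,\qquad\mathbb E\hat\beta_j=\beta_j,\qquad\mathbb E\hat\alpha_j^2\le\tfrac1{32},\qquad\mathbb E\hat\beta_j^2\le\tfrac1{32}.\tag{7}$$

***Step 3.*** *Compute $\ln P(\boldsymbol x^0)$.*

For complex $|\alpha|,|\beta|\le1/2$ we have $|\beta-\alpha^2|\le3/4$. So $F_w$ is analytic there, and
$$|F_w|\le\tfrac12\ln4+2(|w|+\tfrac12)^2\le4(1+w^2).$$
Cauchy's estimates give
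$$F_w(\alpha,\beta)=\sum_{k,l\ge0}c_{kl}(w)\alpha^k\beta^l,\qquad|c_{kl}(w)|\le4(1+w^2)\,2^{k+l}.\tag{8}$$

(3.1) Define a random variable $Y$ as follows. Draw $j$ with probability $(1+w_j^2)/\hat W$, and draw $(k,l)$ independently with probability $2^{-k-l-2}$. Generate $k$ copies of $\hat\alpha_j$ and $l$ copies of $\hat\beta_j$, all independent. Output
$$Y=\frac{\hat W\,2^{k+l+2}\,c_{kl}(w_j)}{1+w_j^2}\prod_{s=1}^k\hat\alpha_j^{(s)}\prod_{s=1}^l\hat\beta_j^{(s)}.\tag{9}$$

(3.2) Apply Lemma 5 to this procedure with $n=\lceil c\hat\Lambda\rceil$, for a sufficiently large absolute constant $c$. Call the result $\hat Y$.

(3.3) Output $-\frac d2\ln2\pi-\sum_j\ln b_j-\hat Y$.

### B. Complexity analysis

We now prove Theorem 1.

(i) *Error.* Let $r=k+l$. Let $\tau$ be one plus the total number of rounds used by the calls to Lemma 4 in (3.1). Equations (7)–(9) give
$$\mathbb E[Y^2\mid j,k,l]\le\hat W^2\cdot4^{r+2}\cdot16\cdot4^r\cdot32^{-r}=256\,\hat W^2\,2^{-r}.$$
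There are at most $2r$ calls to Lemma 4, so Minkowski's inequality gives $\mathbb E[\tau^6\mid j,k,l]=O((r+1)^6)$. Given $(j,k,l)$, the variables $\tau$ and $Y$ are independent. Therefore
$$\mathbb E[\tau^6Y^2]\le\sum_{r\ge0}(r+1)\,2^{-r-2}\cdot O\big((r+1)^6\big)\cdot256\,\hat W^2\,2^{-r}=O(\hat W^2).\tag{10}$$

In particular $Y$ is integrable. Independence, unbiasedness and Eq. (8) give
$$\mathbb EY=\sum_j\sum_{k,l}c_{kl}(w_j)\alpha_j^k\beta_j^l=\sum_jF_{w_j}(\alpha_j,\beta_j).$$
Since $\tau>r$, only finitely many outputs occur within a fixed number of rounds. Thus Lemma 5 applies with $V=O(\hat W)$, and it gives $|\hat Y-\mathbb EY|=O(\hat W/n)\le\varepsilon$. By Eqs. (1) and (6), the output is an $\varepsilon$-estimate. The total failure probability is at most $0.03$.

(ii) *Queries.* Step 1 uses $O(dK)$ queries. This is $O(\Psi)$, because $d\le\Lambda$ and $K\le\sqrt M$. Step 3 uses $O(K_*\hat\Lambda)$ queries. The remaining costs are listed in Table II.

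**Table II.** Queries used in steps 2 and 3.

| Case | Step 2 | Step 3 |
|---|---|---|
| $K'\le1$ | $Md$ | $0$ |
| $1<K'<K$ | $O(\sqrt{Md\hat\Lambda})$ | $O(K'\hat\Lambda)=O(\sqrt{Md\hat\Lambda})$ |
| $K'\ge K$ | $0$ | $O(K\hat\Lambda)$ |

In each case, the cost is of the order of the smallest of $Md$, $\sqrt{Md\hat\Lambda}$ and $K\hat\Lambda$. Since $\hat\Lambda=\Theta(\Lambda)$ by Eq. (5), the total is $O(\Psi)$. ∎

Reference [8] charges time $O(\log Md)$ per oracle call. With this accounting, and under its assumptions, the time spent on oracle calls falls from $O(d^3\varepsilon^{-3}\log Md)$ to $O(d\varepsilon^{-1}\log Md)$ for $\varepsilon\le1$.

### C. Lower bounds

**Theorem 2.** Let $M\ge4$, $d\ge1$, $2\le K\le\sqrt M$, $W_0\ge d$ and $\varepsilon>0$. Suppose a quantum algorithm returns an $\varepsilon$-estimate of $\ln P(\boldsymbol x^0)$ with probability at least $2/3$ on every input with $\max_j\kappa_j\le K^2$ and $W\le W_0$. Then it needs $\Omega(\Psi)$ queries, where $\Psi$ is evaluated at $W=W_0$.

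We use Ambainis's adversary theorem [20] in the following form. Let $A,B$ be disjoint sets of inputs, and let $R\subseteq A\times B$ be a nonempty relation that is regular on each side. For an input and a position, consider the fraction of its partners that differ from it at that position. Suppose that, for every related pair and every position where the pair differs, the product of the two fractions is at most $\phi$. Then distinguishing $A$ from $B$ requires $\Omega(\phi^{-1/2})$ queries.

The next lemma is a grouped version of the counting bound of Nayak and Wu [21].

**Lemma 6.** Consider strings made of $s$ groups of $L$ bits. Let $1\le n\le L/2$ be an integer, and let $0<G\le sn$. There are integers $g\ge1$, $1\le\Delta\le n$ and $0\le h\le s-g$, with $g\Delta\ge G$, for which the following holds. Suppose every group has weight $n$ (light) or $n+\Delta$ (heavy). Distinguishing $h$ heavy groups from $h+g$ requires $\Omega\big(s\sqrt{Ln}/\max\{1,G\}\big)$ queries.

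*Proof.* Take $g=\min\{s,\lceil G\rceil\}$, $\Delta=\lceil G/s\rceil$ and $h=\lfloor(s-g)/2\rfloor$. Then $G\le g\Delta\le2\max\{1,G\}$, and both $s-h$ and $h+g$ are at least $s/2$.

Relate $y$ to $y'$ when $y\le y'$ bitwise. Thus $y'$ arises from $y$ by adding $\Delta$ ones to each of $g$ light groups. At a position where they differ, the product of the fractions is
$$\frac{g}{s-h}\,\frac{\Delta}{L-n}\cdot\frac g{h+g}\,\frac{\Delta}{n+\Delta}\le\frac{8(g\Delta)^2}{s^2Ln}.$$
The adversary theorem gives the claim. ∎

*Proof of Theorem 2.* Let $N=\lfloor M/2\rfloor$. From an $N\times d$ matrix $y$, form $X$ by stacking $y$, $-y$ and, if $M$ is odd, a zero row. A query to $X$ costs $O(1)$ queries to $y$. If column $j$ of $y$ has $t$ nonzero entries, all equal to $c$, then
$$\mu_j=0,\qquad\sigma_j^2=2tc^2/M,\qquad\kappa_j=M/(2t).$$

For a number $0<K_0\le K$ chosen below, let $n=\min\{\lfloor M/4\rfloor,\lceil M/K_0^2\rceil\}$. Then
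$$1\le n\le N/2,\qquad n=\Theta\big(M/\max\{1,K_0^2\}\big),\qquad M/(2n)\le\max\{7/2,K_0^2/2\}\le K^2 .$$
So the kurtosis promise holds whenever $t\ge n$.

(i) *Suppose $\varepsilon\le W_0/(41d)$.* Then $\Lambda=\Theta(W_0/\varepsilon)$. Take $K_0=\min\{K,\sqrt{Md\varepsilon/W_0}\}$. Put $T^2=W_0/d-1$ if $W_0\ge5d$, and $T=0$ otherwise. Let $x_j^0=T\sqrt{2n/M}$ for all $j$, and let $y$ be Boolean with column weights in $[n,2n]$.

A column of weight $t$ has $z_j^2=T^2n/t\le T^2$, so $W\le W_0$. Its contribution to the sum in Eq. (1) is
$$\varphi(t)=\frac12\ln\frac{2t}M+\frac{T^2n}{2t},\qquad\text{with}\quad\varphi'(t)=\frac{1-T^2n/t}{2t}.$$
On $[n,2n]$, we have $\varphi'\ge1/(4n)$ if $T=0$, and $\varphi'\le-T^2/(16n)$ if $T^2\ge4$. In both cases $\varphi'$ has constant sign and $|\varphi'|\ge W_0/(20dn)$.

Apply Lemma 6 with the columns as groups and $G=41\varepsilon dn/W_0\le dn$. The scores in the two cases differ by at least $GW_0/(20dn)>2\varepsilon$, so the algorithm distinguishes them. It therefore needs
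$$\Omega\Big(\min\Big\{d\sqrt{Mn},\ \frac{W_0}\varepsilon\sqrt{\frac Mn}\Big\}\Big)$$
queries.

If $K_0<1$, then $W_0/\varepsilon>Md$ and this bound is $\Omega(Md)$. If $K_0\ge1$, then $Md/K_0\ge K_0W_0/\varepsilon$ and the bound is
$$\Omega(K_0W_0/\varepsilon)=\Omega\big(\min\{KW_0/\varepsilon,\sqrt{MdW_0/\varepsilon}\}\big).$$
Both are $\Omega(\Psi)$.

(ii) *Suppose $\varepsilon>W_0/(41d)$.* Then $\Psi\le42Kd$. Take $K_0=K$ and $\boldsymbol x^0=0$, so that $W=d$. Each column of $y$ has exactly $n$ nonzero entries. They are either all $1$ (a small column) or all $e^{3\varepsilon}$ (a large column).

Let $A$ consist of the matrices with $h=\lfloor(d-1)/2\rfloor$ large columns, and $B$ of those with $h+1$. Their scores differ by $3\varepsilon$. Relate two matrices if they agree outside one column, where the first is small, the second is large, and the supports are disjoint. At a differing position exactly one of the two entries is zero, and the product of the fractions is
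$$\frac1{(d-h)(h+1)}\cdot\frac n{N-n}\le\frac{8n}{Nd^2}.$$
The adversary theorem gives $\Omega(d\sqrt{N/n})=\Omega(Kd)$. ∎

For $K=2$, $W_0=d$ and $\varepsilon\le1/41$, the hard inputs have entries in $\{0,\pm1\}$, variances at least $2/7$ and $z_j=0$. They satisfy the assumptions of Ref. [8], which proves the third row of Table I. Case (ii) uses features of different scales. If the scales are bounded in advance and $\varepsilon$ is large, fewer than $d$ queries can suffice [10].

For large $M$, the cost $KW/\varepsilon$ is also necessary on individual inputs.

**Theorem 3.** There is an absolute constant $\varepsilon_0>0$ with the following property. Let $\varepsilon\le\varepsilon_0$, and fix any input with
$$\max_j\kappa_j\le\frac{K^2}{16},\qquad\sum_j|z_j^2-1|\ge\frac W{10},\qquad M\ge\Big(\frac{KW}\varepsilon\Big)^2 .$$
Consider an algorithm that returns an $\varepsilon$-estimate with probability at least $2/3$ on all inputs with $\max_j\kappa_j\le K^2$. Suppose that on the fixed input it does so within $q$ queries, with probability at least $2/3$. Then $q=\Omega(KW/\varepsilon)$ if the algorithm is quantum, and $q=\Omega((KW/\varepsilon)^2)$ if it is classical.

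The second condition holds, for instance, whenever $\sum_jz_j^2\ge2d$ or $\sum_jz_j^2\le d/2$.

*Proof.* Since $\kappa_j\ge1$, we have $K\ge4$. Shift and rescale so that $\mu_j=0$ and $\sigma_j=1$. Put
$$p_0=\Big(\frac{400\varepsilon}{KW}\Big)^2,\qquad m=\lceil Mp_0\rceil,\qquad p=\frac mM,\qquad\gamma=\frac{K\sqrt p}4 .$$
Then $p_0\le p\le2p_0$. Hence $100\varepsilon/W\le\gamma\le142\varepsilon/W$ and $p\le\gamma^2$. We choose $\varepsilon_0$ so that $\gamma$ is below a small absolute constant. There is a set $J$ of columns on which $1-z_j^2$ has one sign and $\sum_{j\in J}|1-z_j^2|\ge W/20$.

Take any block of $m$ rows, and replace its entries in the columns of $J$ by $\omega=\sqrt{2\gamma/p}$. In each such column, the new entries contribute $p\omega\le\sqrt2\gamma^{3/2}$, $p\omega^2=2\gamma$ and $p\omega^4=K^2/4$ to the first, second and fourth moments.

By Cauchy–Schwarz, the removed entries contributed at most $\sqrt{p\kappa_j}\le\gamma$ to the second moment. They contributed at most $\sqrt{p\gamma}\le\gamma^{3/2}$ in absolute value to the mean. So the new column has mean $\alpha$, second moment $1+\beta$ and fourth moment $m_4$ with
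$$|\alpha|\le3\gamma^{3/2},\qquad\gamma\le\beta\le2\gamma,\qquad m_4\le5K^2/16 .$$
For small $\gamma$, its variance is at least $1$ and its kurtosis is at most $(m_4^{1/4}+|\alpha|)^4\le K^2$. The modified input therefore satisfies the promise.

By Eqs. (6) and (8), the contribution of the column changes by
$$F_{z_j}(\alpha,\beta)-F_{z_j}(0,0)=\tfrac12(1-z_j^2)\beta+O\big((1+z_j^2)\gamma^{3/2}\big).$$
Summing over $J$, the score changes by at least $\gamma W/40-O(\gamma^{3/2}W)>\gamma W/50\ge2\varepsilon$.

Stop the algorithm after $q$ queries, and accept if it has returned an $\varepsilon$-estimate of the original score. The original input is accepted with probability at least $2/3$, and each modified input with probability at most $1/3$. There are $b=\lfloor M/m\rfloor=\Omega((KW/\varepsilon)^2)$ disjoint blocks. The hybrid argument [22] gives $q=\Omega(\sqrt b)$. A classical algorithm must query each block with probability at least $1/3$, so $q\ge b/3$. ∎

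### D. Comparison with classical algorithms

For $\varepsilon\le1$, the estimator (9) also gives a classical algorithm. The median of means achieves Eq. (4) with $O(dK^2\log2d)$ queries. Skip step 2, and obtain Eq. (7) by averaging $O(K^2)$ random entries. A sample of $Y$ then has expected cost $O(K^2)$ and second moment $O(W^2)$. By Chebyshev's inequality, $O(W^2/\varepsilon^2)$ samples suffice. Since $d\log2d=O(W^2)$, the total is $O((KW/\varepsilon)^2)$ queries.

On the inputs of Theorem 3, the optimal quantum and classical costs are thus $\Theta(KW/\varepsilon)$ and $\Theta((KW/\varepsilon)^2)$. The exponential speedup in $M$ stated in Ref. [8] is relative to exact classical evaluation. Against classical estimation to the same accuracy, the speedup is quadratic.

## IV. Application in ADKPCA algorithm

The measure (2) is a polynomial in averages. An unbiased estimator is therefore immediate, and Lemma 6 shows that it is optimal.

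**Theorem 4.** Let the entries of $X$ and $\boldsymbol x^0$ lie in $[-1,1]$, and let $d\ge2$ and $0<\varepsilon\le d^2/18$. The quantum query complexity of obtaining an $\varepsilon$-estimate of $f(\boldsymbol x^0)$ with probability at least $2/3$ is $\Theta(\min\{d^2/\varepsilon,Md\})$.

### A. Algorithm

***Step 1.*** Draw columns $j,k$ and rows $i_1,\dots,i_4$ uniformly and independently, and compute
$$Y=d\,(x_j^0-x_j^{i_1})(x_j^0-x_j^{i_2})-\frac{Md^2}{2(M-1)}(x_j^0-x_j^{i_1})(x_k^0-x_k^{i_2})(x_j^{i_3}-x_j^{i_4})(x_k^{i_3}-x_k^{i_4}).$$

***Step 2.*** Apply Lemma 1 with $n=20d^2/\varepsilon$. If $n>Md$, read the whole input instead.

### B. Complexity analysis

(i) *Upper bound.* Given $j,k$, the product of the last two factors has mean $2(M-1)\Sigma_{jk}/M$. Hence $\mathbb EY=f(\boldsymbol x^0)$. A sample costs $O(1)$ queries, and $|Y|\le20d^2$. Lemma 1 gives the upper bound.

(ii) *Lower bound.* Stack a Boolean matrix $y$ and $-y$ as in Sec. III C, and take $\boldsymbol x^0=(1,\dots,1)$. If the rows of $y$ have weights $t_i$, then
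$$f(\boldsymbol x^0)=d-\frac2{M-1}\sum_it_i^2 .$$
Apply Lemma 6 with the $N$ rows as groups, $n=\lfloor d/2\rfloor$ and $G=2\varepsilon M/d\le Md/9\le Nn$. The two values of $f$ differ by more than $4nG/M\ge8\varepsilon/3$. The resulting bound is
$$\Omega\big(N\sqrt{dn}/\max\{1,G\}\big)=\Omega(\min\{Md,d^2/\varepsilon\}).\qquad∎$$

## V. Conclusion

We have determined the quantum query complexity of the ADDE score, up to a constant factor, as a function of the sample size, dimension, kurtosis, distance of the test point and precision. The algorithm needs no bound on the entries or variances. In the setting of Guo et al., the optimal costs are $\Theta(\min\{d/\varepsilon,Md\})$ for ADDE and $\Theta(\min\{d^2/\varepsilon,Md\})$ for ADKPCA. Our bounds concern queries, and we have not optimized the number of gates or qubits. A natural next question is whether a similar characterization holds for a Gaussian model with full covariance matrix.

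## Appendix A: Proof of Lemma 3

For $k\ge0$, put
$$\xi_k=\frac\eta{4(k+1)^2},\qquad\gamma_k=\frac{16^{-k}}{400},\qquad\rho_0=\xi_0,\qquad\rho_{k+1}=\rho_k+2\xi_{k+1}.$$
Then $\xi_k\le\rho_k\le\eta$. Taking medians gives a circuit $E_k(j)$ that returns a $\xi_k$-estimate of $\theta_j$ except with probability $\gamma_k4^{-k}$. Its cost is $t_k=O((k+1)^3t/\eta)$.

Divide $\{1,\dots,d\}$ into consecutive *$k$-blocks* of length $4^k$, the last possibly shorter. Each $k$-block is a union of at most four $(k-1)$-blocks. We maintain a table of estimates $e_j$, initialized in round $0$ by $e_j=E_0(j)$.

In round $k=1,\dots,\lceil\log_4d\rceil$, treat each $k$-block as follows. Let $p$ be the probability that
$$|E_k(j)-e_j|>\rho_{k-1}+\xi_k$$
for a uniform $j$ in the block and a fresh run of $E_k$. Estimate $p$ by Lemma 1 with $n=8\cdot2^k$ and $\delta=\gamma_k$. If the estimate exceeds $4^{-k}/4$, replace every $e_j$ in the block by a fresh $E_k(j)$.

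When Lemma 1 succeeds, its error is at most $\sqrt p/n$, and the following hold.

(a) If all errors $|e_j-\theta_j|$ in the block are at most $\rho_{k-1}$, then $p\le4^{-k}/16$. The estimate is at most $4^{-k}(1/16+1/32)$, so the block is kept.

(b) If some error exceeds $\rho_k$, then $p\ge4^{-k}/2$. The estimate is at least $p(1-\sqrt2/8)>4^{-k}/4$, so the block is replaced.

By (b), a $k$-block contains an error above $\rho_k$ after round $k$ only if its test failed or one of its new estimates failed. This has probability at most $2\gamma_k$, and the same bound holds for $k=0$. By (a), a $k$-block is therefore replaced with probability at most $8\gamma_{k-1}+\gamma_k=O(16^{-k})$.

The expected cost of one $k$-block in round $k$ is
$$O\big(2^k(k+1)t_k+16^{-k}4^kt_k\big),$$
and there are $O(d4^{-k})$ such blocks. The total expected cost is
$$O\Big(\frac{dt}\eta\sum_{k\ge0}(k+1)^42^{-k}\Big)=O(dt/\eta).$$
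In the last round there is one block, so all errors are at most $\eta$ except with probability $1/200$. Stopping at $200$ times the bound on the expected cost adds at most $1/200$ to the failure probability. ∎

## Appendix B: Proof of Lemma 4

We first give an unbiased form of amplitude estimation; compare Refs. [12, 16, 17].

**Lemma 7.** Let a circuit accept with probability $p$, and let $n\ge6$ be an integer. With $O(n)$ calls to the circuit and its inverse, one can produce a finitely valued $\hat p$ with $\mathbb E\hat p=p$ and $\operatorname{Var}\hat p=O(p/n^2+1/n^4)$.

*Proof.* Write $p=\sin^2\theta$. The output state of the circuit is a superposition of orthogonal eigenvectors of the Grover iterate with eigenphases $\varphi=\pm2\theta$ [4].

Put $c_k=\sqrt{8/(3n)}\,\sin^2(\pi k/n)$ for $0\le k\le n$, and $c_k=0$ for all other integers. Then $\sum_kc_k^2=1$. Run phase estimation with control state $\sum_kc_k|k\rangle$ and a Fourier transform of size $N\ge n+3$. Let $\hat\varphi$ be the measured angle.

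The outcome distribution is a mixture over the eigenphases, so fix $\varphi$ and put $\Delta=\hat\varphi-\varphi$. An outcome has probability $|\sum_kc_ke^{-\mathrm ik\Delta}|^2/N$. Since $n+2<N$, summing over the outcomes gives
$$\mathbb Ee^{\mathrm is\Delta}=\sum_kc_kc_{k+s}\qquad\text{for integers }|s|\le2.$$
Let $\lambda=\sum_kc_kc_{k+1}$. The function $\sin^2(\pi x/n)$ on $[0,n]$, extended by zero, has a derivative that is bounded by $\pi/n$ and is $(2\pi^2/n^2)$-Lipschitz. Hence
$$\mathbb E|1-e^{\mathrm i\Delta}|^2=2-2\lambda=\sum_k(c_{k+1}-c_k)^2\le\frac{8\pi^2}{3n^2},$$
$$\mathbb E|1-e^{\mathrm i\Delta}|^4=\sum_k(c_{k+1}-2c_k+c_{k-1})^2=O(n^{-4}).$$
In particular $\lambda\ge1/2$.

For either eigenphase, $\mathbb E\cos\hat\varphi=\lambda\cos2\theta=\lambda(1-2p)$. So $\hat p=(1-\lambda^{-1}\cos\hat\varphi)/2$ is unbiased. Finally, $|\sin\varphi|\le2\sqrt p$ gives
$$|\cos\hat\varphi-\cos2\theta|\le\tfrac12|1-e^{\mathrm i\Delta}|^2+2\sqrt p\,|1-e^{\mathrm i\Delta}|.$$
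Squaring and taking expectations proves the variance bound. ∎

*Proof of Lemma 4.* It suffices to achieve variance $O(1)$, because we can then average a constant number of independent copies. Let $B=8K_*^2$ and $n=\lceil6K_*\rceil$. We estimate the contributions of the small and large values separately.

(i) *Small values.* Draw $i$ uniformly, and accept with probability $y_i\mathbf 1\{y_i\le B\}/B$. The overall acceptance probability $p$ is at most $2/B$. By Lemma 7, $B\hat p$ has mean $\mathbb E_i[y_i\mathbf 1\{y_i\le B\}]$ and variance $O(B/n^2+B^2/n^4)=O(1)$.

(ii) *Large values.* Markov's inequality gives $\Pr_i[y_i>B]\le1/(32K_*^2)$. Draw $i$ uniformly, together with an independent coin that shows heads with probability $1/(32K_*^2)$. Raise a flag if $y_i>B$ or the coin shows heads. The flag probability $q=\sin^2\theta$ satisfies
$$\frac1{32K_*^2}\le q\le\frac1{16K_*^2}.$$

Choose an odd integer $m\in[K_*,3K_*]$. Then $1/\sqrt{32}\le m\theta\le3\pi/8$. After $(m-1)/2$ steps of amplitude amplification [4], the flag is observed with probability $\sin^2(m\theta)\ge1/40$. Repeat until it is observed, and then measure $i$.

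Amplitude amplification preserves the normalized flagged state. So $i$ has its original distribution conditioned on the flag, independently of the number of attempts. The value $y'=y_i\mathbf 1\{y_i>B\}$ therefore satisfies
$$\mathbb Ey'=\frac{\mathbb E_i[y_i\mathbf 1\{y_i>B\}]}q,\qquad\mathbb Ey'^2\le\frac{2K_*^2}q\le64K_*^4 .$$
Independently, Lemma 7 gives an unbiased estimate $\hat q$ of $q$ with $\mathbb E\hat q^2=O(K_*^{-4})$. Thus $\hat qy'$ has mean $\mathbb E_i[y_i\mathbf 1\{y_i>B\}]$ and second moment $O(1)$.

Output $B\hat p+\hat qy'$. Each use of Lemma 7 and each attempt is one round of $O(K_*)$ queries. The number of attempts is geometric with success probability at least $1/40$, so its sixth moment is bounded. It is also independent of the output. ∎

## Appendix C: Proof of Lemma 5

For $k\ge0$, let $Y_k=Y\mathbf 1\{2^{k-1}<\tau\le2^k\}$. By stopping after $2^k$ rounds and deferring measurements, we obtain a circuit with at most $2^kt$ queries that outputs $Y_k$. The hypothesis gives
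$$(\mathbb EY_k^2)^{1/2}\le8V\,8^{-k},\qquad\text{and hence}\qquad\mathbb EY=\sum_{k\ge0}\mathbb EY_k .$$

Let $n_k=n4^{-k}$. If $n_k\ge1$, estimate $\mathbb EY_k$ by Lemma 1 with parameter $n_k$ and failure probability $2^{-k}/200$. Otherwise use the estimate $0$. In either case, barring a failure, the error is at most
$$(\mathbb EY_k^2)^{1/2}/n_k\le8V2^{-k}/n .$$
The errors sum to at most $16V/n$, and the failure probabilities to at most $0.01$. The number of queries is
$$\sum_{k\ge0}O\big(n4^{-k}\cdot2^kt\cdot(k+1)\big)=O(nt).\qquad∎$$
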